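\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
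\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\T}{\intercal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Asymptotic independence of linear spectral statistics and the eigenvalues of large sample covariance matrices, from the spikes to the whole spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sample covariance matrices whose dimension is proportional to the sample size $n$ and whose population covariance matrix is arbitrary apart from a bound on its norm. Zhang, Zheng, Pan and Zhong proved that linear spectral statistics are asymptotically independent of finitely many supercritical spiked eigenvalues, normalized by $\sqrt n$. Under the same fourth moment condition, we prove independence for the eigenvalues next to either end of the spectrum or next to any gap, with any normalization of order $o(n/\log^3 n)$. This includes the Tracy--Widom and the critical regimes. When all moments are finite, we prove that linear spectral statistics are asymptotically independent of the whole spectrum away from zero, observed with precision $n^{-1+\delta}$. The exponent $-1$ is optimal. As an application, the largest root test can be combined with a trace test under a null hypothesis that has no spikes.
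\end{abstract}

\section{Introduction}

Inference on a high-dimensional covariance matrix is usually based on one of two summaries of the sample spectrum. A few individual eigenvalues detect signals of low rank, while a sum over all eigenvalues detects many small departures. To use both summaries in one procedure, one needs their joint law. This paper concerns that law when the dimension $p$ is proportional to the sample size $n$.

The largest eigenvalues are well understood in the spiked model of \citet{J01}. Their behavior changes at a critical value of the population spike \citep{BBP}. Above it they leave the bulk and have fluctuations of order $n^{-1/2}$ \citep{Paul,BY08}. At the critical value the fluctuations have order $n^{-2/3}$ and follow a deformed Tracy--Widom law \citep{BV}. Without spikes, the Tracy--Widom law holds for wide classes of populations and entry distributions \citep{LS,KY,DY}.

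Linear spectral statistics (LSS) have Gaussian fluctuations of order one. The basic theorem is due to \citet{BS04}. \citet{PZ} allowed a general fourth moment, and \citet{NY} treated general populations and test functions with three derivatives.

Less is known about the two together. \citet{LHY} proved that supercritical spiked eigenvalues are asymptotically independent of the trace for block diagonal populations. \citet{ZZPZ} obtained independence for general spiked populations and all analytic test functions; their theorem is the one we improve. \citet{LHBS} proved the analogue for diverging spikes, and \citet{LDD} for a two-sample Frobenius norm statistic. These papers all concern finitely many eigenvalues that separate from the bulk. For eigenvalues that do not separate, the closest result known to us is that of \citet{Ban}. He showed by path counting that the edge point process of a sub-Gaussian Wigner matrix is asymptotically independent of its analytic LSS. Independence is not automatic: for a spiked Wigner matrix, \citet{BLW} found a limiting correlation proportional to the third moment of the entries.

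We make two contributions. In both, the population covariance matrix is only required to have a bounded norm, the third moment is unrestricted, and the test functions need only three continuous derivatives.
\begin{enumerate}
\item Under a finite fourth moment, LSS are asymptotically independent of the eigenvalues next to an end or a gap of the spectrum, for all normalizations of order $o(n/\log^3n)$ (Theorem \ref{ThEdge}). Spikes may be supercritical, critical, subcritical, multiple or absent.
\item When all moments are finite, LSS are asymptotically independent of every function of all eigenvalues above a fixed positive level that is $n^{1-\delta}$-Lipschitz for the maximum norm (Theorem \ref{ThAll}). This is false for $\delta=0$.
\end{enumerate}

The proofs use no limit law for the eigenvalues. Viewed as functions of the data, an eigenvalue has a gradient of bounded nuclear norm and an LSS has a gradient of bounded spectral norm. For Gaussian data, integration by parts then suggests a dependence of order $1/n$; see \citet{Pim} and \citet{Tud} for this route to asymptotic independence. For general data we resample one entry at a time, as in \citet{Cha}, and show that a one-sided Taylor bound controls the error. The third moment leaves one further term, a product of overlaps of a left and a right singular vector with fixed directions. We prove that the two overlaps cannot both be large.

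Section 2 states the results and an application to testing. Sections 3--6 prove the four theorems, and the Appendix contains a martingale approximation of LSS.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms, $I(\cdot)$ for an indicator, and $\one=(1,\dots,1)^\T\in\mathbb R^n$. The constant $C$ does not depend on $n$ and may differ between occurrences. An event has high probability if its complement has probability $O(n^{-l})$ for every $l$.

\section{The main results}

Let $\bX=n^{-1/2}(q_{ik})$ be a $p\times n$ random matrix and $\bGamma$ a real deterministic $p\times p$ matrix. Put
\[
\bY=\bGamma\bX,\qquad \bS=\bY\bY^\T,\qquad \bSigma=\bGamma\bGamma^\T,\qquad \bR(z)=(\bS-z\bI)^{-1}.
\]
The eigenvalues of $\bS$ are $\lambda_1\ge\dots\ge\lambda_p$, with measurably chosen orthonormal eigenvectors $\bu_1,\dots,\bu_p$.

\medskip
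\noindent\textbf{Assumption 1.} The $q_{ik}$ are independent copies of a fixed real variable $q$ with $Eq=0$, $Eq^2=1$ and $Eq^4<\infty$. We put $\kappa_3=Eq^3$ and $\kappa_4=Eq^4-3$.

\noindent\textbf{Assumption 2.} The ratio $c_n=p/n$ converges to some $c\in(0,\infty)$.

\noindent\textbf{Assumption 3.} $\sup_n\|\bGamma\|<\infty$.
\medskip

Fix a compact set that contains all $\lambda_j$ with probability tending to one, and real functions $\varphi_1,\dots,\varphi_m$ of class $C^3$ on a neighborhood of it. The vector of LSS is
\[
\bL_n=\Big(\sum_{j=1}^p\varphi_l(\lambda_j)-b_{l,n}\Big)_{1\le l\le m},
\]
where the $b_{l,n}$ are any constants for which $\bL_n$ is tight. Such constants exist by Lemma \ref{LemApprox}. Two sequences of random vectors $U_n$, $V_n$ of fixed dimensions are called \emph{asymptotically independent} if $\Cov\{f(U_n),g(V_n)\}\to0$ for all bounded Lipschitz $f$ and $g$. If both converge in law, the pair then converges to the product of the two limits.

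\subsection{A criterion for independence and a bound on eigenvector overlaps}

Our first tool applies to an arbitrary bounded function $F$ of $\bX$. Let $\bG=(G_{ik})$ be a $p\times n$ matrix-valued function of $\bX$, which plays the role of a gradient of $F$. Let $\bX^{ik}$ be $\bX$ with $q_{ik}$ replaced by an independent copy $q'_{ik}$, and put $t_{ik}=n^{-1/2}(q'_{ik}-q_{ik})$. For a constant $\rho>0$ define
\begin{align}
D_{ik}(F)&=\{F(\bX^{ik})-F(\bX)-t_{ik}G_{ik}\}\,I(|q_{ik}|\le\rho,\ |q'_{ik}|\le\rho),\label{defD}\\
\cN_\rho(F,\bG)&=(E\|\bG\|_*^2)^{1/2}+\sum_{i,k}E|D_{ik}(F)|.\label{defN}
\end{align}

\begin{Th}\label{ThCrit}
Under Assumptions 1--3, let $F_n$ be uniformly bounded measurable functions of $\bX$. Suppose that there are matrices $\bG_n$ such that, for every sufficiently large fixed $\rho$,
\begin{equation}\label{crit}
\cN_\rho(F_n,\bG_n)=o\big(n/\sqrt{\log n}\big)\qquad\text{and}\qquad
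\kappa_3\sup_{\|\ba\|=1}E|\ba^\T\bG_n\one|=o(n).
\end{equation}
Then $\Cov\{F_n,g(\bL_n)\}\to0$ for every bounded continuous $g$.
\end{Th}

The gradient of a simple eigenvalue $\lambda_j$ is $2\bGamma^\T\bu_j\bu_j^\T\bY$. The second condition in \eqref{crit} therefore involves $|\ba^\T\bGamma^\T\bu_j|\,|\bu_j^\T\bY\one|$. The trivial bound $O(\sqrt n)$ only permits normalizations of order $o(\sqrt n)$. The second tool replaces it by a power of $\log n$.

\begin{Th}\label{ThOver}
Let Assumptions 1--3 hold and fix $C_0>0$. For large $n$, uniformly over deterministic unit vectors $\ba\in\mathbb R^p$ and $z=x+\ii\eta$ with $|x|\le C_0$ and $n^{-1/2}\log^2n\le\eta\le1$,
\begin{equation}\label{over1}
E\|\bR(z)\bGamma\ba\|^2\cdot E\|\bR(z)\bY\one\|^2\le Cn\eta^{-2}\log^2n.
\end{equation}
Consequently,
\begin{equation}\label{over2}
E\sum_{j:\,|\lambda_j-x|\le\eta}|\ba^\T\bGamma^\T\bu_j|\,|\bu_j^\T\bY\one|\le C\sqrt n\,\eta\log n.
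\end{equation}
\end{Th}

\subsection{Extreme eigenvalues and linear spectral statistics}

A fixed interval $[s_1,s_2]$ with $s_1<s_2$ is a \emph{gap} if, with probability tending to one, it contains no eigenvalue of $\bS$. Given a gap and a fixed integer $r$, we call the $r$-th largest eigenvalue below the gap, and the $r$-th smallest above it, \emph{extreme eigenvalues}, provided that they exist with probability tending to one. There is always a gap above the spectrum and one below zero, so $\lambda_r$ and $\lambda_{p+1-r}$ are extreme for every $\bGamma$.

\medskip
\noindent\textbf{Assumption 4.} The number $K$ is fixed and $\mu_1,\dots,\mu_K$ are extreme eigenvalues. There are deterministic $\theta_j=\theta_{j,n}$ and $0<M_j=M_{j,n}=o(n/\log^3n)$ such that
$\boldsymbol\xi_n=(M_j(\mu_j-\theta_j))_{1\le j\le K}$ is tight.

\begin{Th}\label{ThEdge}
Under Assumptions 1--4, $\boldsymbol\xi_n$ and $\bL_n$ are asymptotically independent.
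\end{Th}

\begin{Rem}
The independence theorem of \citet{ZZPZ} (Theorem 2.4 of the arXiv version) is the case of simple supercritical spikes, $M_j=\sqrt n/\theta_j$ and analytic $\varphi_l$. It also assumes convergence of the population spectral distribution and of several functionals of the population eigenvectors. Theorem \ref{ThEdge} needs none of these conditions and keeps the same moment assumption. Diverging spikes, as in \citet{LHBS}, are excluded by Assumption 3.
\end{Rem}

\begin{Rem}
Each known marginal limit now gives a joint limit. For instance, for Gaussian data with one spike in the critical window, the law found by \citet{BV} for $\lambda_1$ is independent of the Gaussian limit of the LSS. The theorem equally applies to the first eigenvalue after the spikes and to the edges of different bulk components. Different scales, such as $n^{1/2}$ and $n^{2/3}$, may occur in the same vector.
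\end{Rem}

\subsection{The whole spectrum and linear spectral statistics}

With more moments, neither the number nor the position of the eigenvalues matters, as long as they stay away from zero.

\medskip
\noindent\textbf{Assumption 5.} $E|q|^l<\infty$ for every $l$.

\begin{Th}\label{ThAll}
Let Assumptions 1--3 and 5 hold. Fix $\varepsilon>0$, $\delta\in(0,1)$ and an integer $d$. Let $\Psi_n:\mathbb R^p\to\mathbb R^d$ be any maps such that
\begin{equation}\label{lip}
\|\Psi_n(\bv)-\Psi_n(\bv')\|\le n^{1-\delta}\max_{j\le p}|v_j-v'_j|\qquad(\bv,\bv'\in\mathbb R^p).
\end{equation}
Then $\Psi_n(\lambda_1\vee\varepsilon,\dots,\lambda_p\vee\varepsilon)$ and $\bL_n$ are asymptotically independent.
\end{Th}

\begin{Rem}
At a square root edge the spacing near $\lambda_j$ is of order $n^{-2/3}j^{-1/3}$. Thus the $n^{1-3\delta}$ largest eigenvalues may be used together, each on the scale of its own spacing, as in the statistic $\max_{j\le n^{1-3\delta}}n^{2/3}j^{1/3}|\lambda_j-\theta_j|$. The scale $n^{-3/4}$ of a cusp \citep{HHN} is covered too. If $c<1$ and $\bSigma$ is bounded below, the cutoff has no effect for small $\varepsilon$.
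\end{Rem}

\begin{Rem}
One cannot take $\delta=0$. Let $\bGamma=\bI$, $c<1$, $Eq^4>1$ and $\varepsilon<(1-\sqrt c)^2$. The map $\Psi_n(\bv)=\sum_jv_j-p$ has Lipschitz constant $p\le n$. With probability tending to one its value is the LSS $\tr\bS-p$, whose limit $N(0,c(Eq^4-1))$ is not degenerate. We do not treat the range between $n^{1-\delta}$ and $n$, which contains the normalization $n/\sqrt{\log n}$ of a single bulk eigenvalue.
\end{Rem}

\subsection{Combining the largest root test with a trace test}

Consider $H_0:\bSigma=\bI$. There is no spike under $H_0$, so results for supercritical eigenvalues cannot calibrate a combined test. Put
\[
T_1=\frac{n^{2/3}\{\lambda_1-(1+\sqrt{c_n})^2\}}{(1+\sqrt{c_n})(1+c_n^{-1/2})^{1/3}},\qquad
T_2=\frac{\tr(\bS-\bI)^2-pc_n-c_n(1+\kappa_4)}{\{4c_n^2+4(2+\kappa_4)c_n^3\}^{1/2}}.
\]
Under $H_0$ and Assumptions 1 and 2, $T_1$ converges to the Tracy--Widom law $F_{TW}$ of type one \citep{DY}, and $T_2$ to the standard normal law $\Phi$ \citep[Theorem 4.2]{LHBS}. By Theorem \ref{ThEdge},
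\[
-2\log\{1-F_{TW}(T_1)\}-2\log\{1-\Phi(T_2)\}\stackrel{D}{\to}\chi_4^2 .
\]
The limit is unchanged if $\kappa_4$ is replaced by a consistent estimator.

\section{Proof of Theorem \ref{ThCrit}}

In all proofs $n$ is large and $\|\bGamma\|\le1$; another bound on $\|\bGamma\|$ only changes constants. The columns of $\bX$, $\bY$ and $\bGamma$ are $\bx_k$, $\by_k$ and $\bg_i$. We write $E^{(k)}$ for integration over $\bx_k$ alone. The following standard facts are used throughout.

1. For a deterministic complex matrix $\bB$ and vector $\bb$,
\begin{equation}\label{quad}
E|\bx_k^\T\bB\bx_k-n^{-1}\tr\bB|^2\le Cn^{-2}\|\bB\|_F^2,\qquad E|\bb^\T\bx_k|^4\le Cn^{-2}\|\bb\|^4 .
\end{equation}
If the entries have $2l$ moments, $l\ge2$, the $l$-th absolute moment of the centered quadratic form is at most $C_ln^{-l}\|\bB\|_F^l$ \citep[Lemma 2.7]{BS98}.

2. (Efron--Stein inequality.) If $\xi_k$ does not depend on $\bx_k$, then $\Var\xi\le\sum_kE|\xi-\xi_k|^2$.

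3. We have $\|\bX\|\to1+\sqrt c$ in probability \citep{BYin}. By \citet{Seg}, $E\|\bX\|^2$ is at most a constant times the expected largest squared length of a row or column. Hence $E\|\bX\|^2\le C$ by \eqref{quad}. These bounds apply to any fixed centered entry law with a fourth moment.

4. Let $z=x+\ii\eta$ with $\eta>0$. Let $\bR_k$ and $\bR_{kl}$ be the resolvent $\bR=\bR(z)$ with column $k$, or columns $k$ and $l$, set to zero. Put
\[
w_k=1+\by_k^\T\bR_k\by_k,\qquad\beta_k=1/w_k,\qquad\tau=n^{-1}\tr\bSigma\bR,\qquad\tau_k=n^{-1}\tr\bSigma\bR_k .
\]
Then
\begin{equation}\label{res1}
\bR=\bR_k-\beta_k\bR_k\by_k\by_k^\T\bR_k,\qquad\bR\by_k=\beta_k\bR_k\by_k,\qquad\by_k^\T\bR\by_k=1-\beta_k .
\end{equation}
Since $\im w_k=\eta\|\bR_k\by_k\|^2$ and $\im(zw_k)\ge\eta$,
\begin{equation}\label{res2}
\|\bR-\bR_k\|_*=|\beta_k|\,\|\bR_k\by_k\|^2\le\frac1\eta,\qquad|\tau-\tau_k|\le\frac1{n\eta},\qquad|w_k|\ge\frac{\eta}{|z|}.
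\end{equation}
The last bound also holds for $Ew_k$ and for $E^{(k)}w_k=1+\tau_k$. Finally,
\begin{equation}\label{res3}
\|\bR_k\bGamma\|_F^2=\frac{n\im\tau_k}{\eta},\qquad E^{(k)}|w_k-1-\tau_k|^2\le\frac{C\im\tau_k}{n\eta}.
\end{equation}

We now introduce the truncation. Let $\chi(q)=I(|q|\le\rho)$, $\chi_{ik}=\chi(q_{ik})$ and $\pi_\rho=E\chi(q)$. For large $\rho$ there are unique constants $\alpha_0,\alpha_1,\alpha_2$ such that
\[
g_1(q)=(q-\alpha_0)\chi(q),\qquad g_2(q)=(q^2-\alpha_1-\alpha_2q)\chi(q)
\]
satisfy $Eg_1(q)=Eg_2(q)=E\{qg_2(q)\}=0$. As $\rho\to\infty$,
\begin{equation}\label{glim}
g_1(q)\to q,\qquad g_2(q)\to q^2-1-\kappa_3q\qquad\text{in }L^2 .
\end{equation}
Constants may depend on $\rho$ unless we say otherwise.

\begin{Lemma}\label{LemIBP}
Let $F$ be bounded and $E\|\bG\|_*^2<\infty$.

(a) If $g\in\{g_1,g_2\}$ and $\zeta$ is a bounded function of the entries other than $q_{ik}$, then
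\[
\pi_\rho E\{\zeta g(q_{ik})F\}=n^{-1/2}E\{qg(q)\}\,E(\zeta\chi_{ik}G_{ik})+E\{\zeta g(q'_{ik})D_{ik}(F)\}.
\]

(b) If $F$ is real, then for either the positive or the negative parts $D_{ik}(F)^\pm$,
\[
\cN_\rho(F,\bG)\le C(E\|\bG\|_*^2)^{1/2}+2\sum_{i,k}ED_{ik}(F)^\pm .
\]
\end{Lemma}

\begin{proof}
(a) Multiply \eqref{defD} by $\zeta g(q'_{ik})$ and take expectations. The term with $F(\bX^{ik})$ gives the left side. The term with $F(\bX)$ vanishes because $Eg(q'_{ik})=0$. In the last term, integration of $g(q'_{ik})t_{ik}$ over $q'_{ik}$ gives $n^{-1/2}E\{qg(q)\}$.

(b) The contribution of $F(\bX^{ik})-F(\bX)$ to $ED_{ik}(F)$ vanishes on exchanging $q_{ik}$ and $q'_{ik}$. Hence
\[
\sum_{i,k}ED_{ik}(F)=\pi_\rho\,E\sum_{i,k}n^{-1/2}g_1(q_{ik})G_{ik}.
\]
By the duality of the spectral and nuclear norms and Fact 3, this has modulus at most $C(E\|\bG\|_*^2)^{1/2}$. Now use $|D|=2D^+-D=2D^-+D$.
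\end{proof}

The next lemma is proved in the Appendix.

\begin{Lemma}\label{LemApprox}
Let $\varphi\in C^3(\mathbb R)$ be real with compact support. Then $\Var\tr\varphi(\bS)\le C$. Given $\epsilon>0$, the following holds for all sufficiently large $\rho$. There are deterministic real numbers $|a_i|\le C$ and real symmetric matrices $\bA_k$ with zero diagonal and $\|\bA_k\|\le C$, depending only on $\bx_1,\dots,\bx_{k-1}$, such that
\[
Q_k=\frac1n\sum_{i,l}(\bA_k)_{il}g_1(q_{ik})g_1(q_{lk})+\frac1n\sum_ia_ig_2(q_{ik}),\quad
W=\sum_kQ_k,\quad T=\frac{\kappa_3}n\sum_{i,k}a_ig_1(q_{ik})
\]
satisfy
\[
\limsup_n E|\tr\varphi(\bS)-E\tr\varphi(\bS)-W-T|^2\le\epsilon .
\]
Moreover $|Q_k|\le C$, $EQ_k^4\le Cn^{-2}$, and $\sum_kQ_k^2-EW^2\to0$ in probability.
\end{Lemma}

\noindent\textbf{Proof of Theorem \ref{ThCrit}.}
Write $F=F_n-EF_n$, $\bG=\bG_n$ and $\cN=\cN_\rho(F,\bG)+\sqrt n$, so that $\cN=o(n/\sqrt{\log n})$. We may replace the $\varphi_l$ by compactly supported functions. The signed measures $E\{FI(\bL_n\in\cdot)\}$ are bounded and tight, so it suffices to show that their Fourier transforms tend to zero pointwise. A linear combination of the $\varphi_l$ is again a test function. By Lemma \ref{LemApprox}, it is therefore enough to prove
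\begin{equation}\label{goal}
E\{Fe^{\ii(W+T)}\}\to0 .
\end{equation}

Let $\bd=\kappa_3(a_1,\dots,a_p)^\T$. For $s\in[0,1]$ put
\[
F_s=Fe^{\ii sT},\qquad\bG_s=e^{\ii sT}(\bG+\ii sFn^{-1/2}\bd\one^\T).
\]
If $|q_{ik}|,|q'_{ik}|\le\rho$, resampling changes $T$ by $\vartheta=n^{-1/2}d_it_{ik}=O(1/n)$. On this event
\[
e^{-\ii sT}D_{ik}(F_s)=D_{ik}(F)+\{F(\bX^{ik})-F(\bX)\}(e^{\ii s\vartheta}-1)+F(e^{\ii s\vartheta}-1-\ii s\vartheta).
\]
Thus $|D_{ik}(F_s)|\le C\{|D_{ik}(F)|+n^{-3/2}|G_{ik}|+n^{-2}\}$. Since $\sum_{i,k}|G_{ik}|\le Cn\|\bG\|_*$ and $\|n^{-1/2}\bd\one^\T\|_*\le C\sqrt n$,
\begin{equation}\label{Ns}
\cN_\rho(F_s,\bG_s)\le C\cN\qquad\text{uniformly in }s .
\end{equation}

\noindent\textbf{The quadratic part.}
We use the product of \citet{McL}. Let $C_1=1+\sup_nEW^2$ and
\[
I_k=I\Big(\sum_{l<k}Q_l^2\le C_1\Big),\qquad Z_k=\prod_{l\le k}(1+\ii Q_lI_l),\qquad\zeta_k=Z_{k-1}I_k .
\]
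Then $|Z_k|^2\le\exp(\sum_lQ_l^2I_l)\le C$. With probability tending to one all $I_k$ equal one, and $\max_k|Q_k|\to0$ in probability. Expanding the logarithm gives $Z_n-\exp(\ii W+EW^2/2)\to0$ in probability, so
\begin{equation}\label{mcl}
E(F_1e^{\ii W})=e^{-EW^2/2}E(F_1Z_n)+o(1).
\end{equation}
Put $c_{ik}=\sum_l(\bA_k)_{il}g_1(q_{lk})$. Neither $c_{ik}$ nor $\zeta_k$ depends on $q_{ik}$, and
\[
Z_n-1=\frac{\ii}n\sum_{i,k}\zeta_k\{c_{ik}g_1(q_{ik})+a_ig_2(q_{ik})\}.
\]
Apply Lemma \ref{LemIBP}(a) to each term and recall that $E\{qg_2(q)\}=0$. With $\bH=(\zeta_kc_{ik}\chi_{ik})$,
\begin{equation}\label{twoterms}
|E\{F_1(Z_n-1)\}|\le Cn^{-3/2}E(\|\bH\|\,\|\bG_1\|_*)+\frac Cn\sum_{i,k}E\{(1+|c_{ik}|)|D_{ik}(F_1)|\}.
\end{equation}

For real unit vectors $\bb$ and $\bv$,
\[
\bb^\T\bH\bv=\sum_kv_k\zeta_k\sum_l\Big\{\sum_i(\bA_k)_{li}b_i\chi_{ik}\Big\}g_1(q_{lk}).
\]
Given the first $k-1$ columns and $(\chi_{ik})_{i\le p}$, the variables $g_1(q_{lk})$, $l\le p$, are independent, bounded and centered. Their coefficients in braces form a vector of length at most $C$. Hoeffding's lemma, applied column by column, gives $P(|\bb^\T\bH\bv|>y)\le4e^{-y^2/C}$. A union bound over $1/4$-nets of the two spheres yields $E\|\bH\|^2\le Cn$. The first term in \eqref{twoterms} is thus $O(\cN/n)$.

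Hoeffding's inequality also gives $|c_{ik}|\le C\sqrt{\log n}$ outside an event of probability $n^{-10}$. That event contributes $o(1)$ by the Cauchy--Schwarz inequality, because $|c_{ik}|\le C\sqrt n$ and $|D_{ik}(F_1)|\le C(1+\|\bG_1\|_*)$. The second term is therefore $O(\cN\sqrt{\log n}/n)+o(1)$. We conclude that $E(F_1Z_n)=EF_1+o(1)$.

\medskip
\noindent\textbf{The linear part.}
By \eqref{mcl} it remains to show $EF_1\to0$. Let $u(s)=EF_s$, so that $u(0)=0$ and $u'(s)=\ii E(TF_s)$. Lemma \ref{LemIBP}(a) and \eqref{Ns} give
\[
E(TF_s)=\frac{E\{qg_1(q)\}}{\pi_\rho n^{3/2}}\,E\sum_{i,k}d_i\chi_{ik}(\bG_s)_{ik}+O(\cN/n).
\]
The matrix $(d_i(\chi_{ik}-\pi_\rho))$ has mean squared norm $O(n)$ by Fact 3. Replacing $\chi_{ik}$ by $\pi_\rho$ thus costs $O(\cN/n)$. Moreover,
\[
n^{-3/2}|E\bd^\T\bG_s\one|\le n^{-3/2}E|\bd^\T\bG\one|+n^{-1}\|\bd\|^2|u(s)|\le o(1)+C|u(s)|,
\]
by $\|\bd\|\le C|\kappa_3|\sqrt n$ and \eqref{crit}. Hence $|u'(s)|\le C|u(s)|+o(1)$ uniformly in $s$. Gronwall's inequality gives $u(1)\to0$, which proves \eqref{goal}. \qed

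\section{Proof of Theorem \ref{ThOver}}

The sum in \eqref{over2} is at most $2\eta^2\|\bR\bGamma\ba\|\,\|\bR\bY\one\|$, so \eqref{over2} follows from \eqref{over1}. In this section we put
\[
\omega=Ew_1,\qquad\epsilon_k=w_k-\omega,\qquad v=E|\epsilon_1|^2,\qquad t=\im\omega+\eta .
\]
The number $t$ measures the density of eigenvalues near $x$. We bound one factor in \eqref{over1} by a multiple of $t$ and the other by a multiple of $1/t$. Note that $1/(n\eta)\le\eta/\log^4n$. By \eqref{res2} and \eqref{res3},
\begin{equation}\label{frob}
E\|\bR_1\bGamma\|_F^2\le nt/\eta,\qquad E\|\bR_{12}\bGamma\|_F^2\le nt/\eta .
\end{equation}

\noindent\textbf{A lower bound for $|\omega|$.}
We first bound the density from above, adapting an argument of \citet{ESY}. Let $\varrho(z)=n^{-1}\sum_j\lambda_j\eta/|\lambda_j-z|^2=n^{-1}\im\tr\bS\bR$. From \eqref{res1} and $\bS\preceq\|\bX\|^2\bSigma$ we obtain
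\begin{equation}\label{dens}
\varrho\le\|\bX\|^2\im\tau,\qquad\varrho\le\frac1n\sum_k|\beta_k|\le1+\frac1n\sum_j\frac{\lambda_j}{|\lambda_j-z|}.
\end{equation}
Let $|x|\le C_0+1$ for the moment. If $\im\tau_k\ge1$, then $|w_k|<1/2$ implies $|w_k-1-\tau_k|\ge\im\tau_k/2$. By \eqref{res3} this has conditional probability at most $C/(n\eta)$. Hence $E^{(k)}|\beta_k|\le2+C/(n\eta^2)\le C$ on $\{\im\tau_k\ge1\}$. Since $\im\tau>2$ implies $\im\tau_k\ge1$ for all $k$,
\[
E\varrho\le2E\|\bX\|^2+E\{|\beta_1|I(\im\tau_1\ge1)\}\le C .
\]
The measure $En^{-1}\sum_j\lambda_j\delta_{\lambda_j}$ has bounded total mass, and we have shown that it gives mass at most $C\eta$ to each interval of length $\eta$ centered in $[-C_0-1,C_0+1]$. Summing over such intervals in \eqref{dens} gives $E|\beta_1|\le C\log n$ for $|x|\le C_0$.

The Efron--Stein inequality and \eqref{res2} give $\Var\tau_1\le1/(n\eta^2)$. With \eqref{res3}, this shows $v\le C/(n\eta^2)\le C/\log^4n$. Thus $1\le E|\beta_1|\,E|w_1|\le C\log n\,(|\omega|+C/\log^2n)$. It follows that
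\begin{equation}\label{omega}
|\omega|\ge\frac1{C\log n},\qquad\Delta:=\frac1{n\eta^2|\omega|^2}\le\frac C{\log^2n}.
\end{equation}

\noindent\textbf{A sharper variance bound.}
Let $\zeta=\by_1^\T\bR_1\bSigma\bR_1\by_1$ and $\bar\zeta=E^{(1)}\zeta$. Then $\tau-\tau_1=-\beta_1\zeta/n$, $|\beta_1\zeta|\le1/\eta$, and
\[
\beta_1\zeta-\bar\zeta/\omega=(\zeta-\bar\zeta-\epsilon_1\beta_1\zeta)/\omega .
\]
By \eqref{quad} and \eqref{frob}, $E|\zeta-\bar\zeta|^2\le Ct/(n\eta^3)$. The Efron--Stein inequality now gives $\Var\tau\le C\Delta\{t/(n\eta)+v\}$. On the other hand $v\le Ct/(n\eta)+2\Var\tau$ by \eqref{res2} and \eqref{res3}. Since $\Delta\to0$,
\begin{equation}\label{vbound}
v\le\frac{Ct}{n\eta},\qquad E|1+\by_2^\T\bR_{12}\by_2-\omega|^2\le\frac{Ct}{n\eta}.
\end{equation}
The second bound follows from the first, \eqref{quad} and \eqref{frob}, because $n^{-1}\tr\bSigma\bR_{12}$ differs from $\tau_1$ by at most $1/(n\eta)$.

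\medskip
\noindent\textbf{A sum of conditionally centered vectors.}
Let $\bff(\bx)$ be either $\bx$ or $\sqrt n(\bx\bx^\T-\bI/n)\ba$. We claim that
\begin{equation}\label{sumf}
E\Big\|\sum_k\bR_k\bGamma\bff(\bx_k)\Big\|^2\le Cnt/\eta .
\end{equation}
In both cases $\bff(\bx_1)$ is centered, with covariance matrix at most $(C/n)\bI$. Its coordinates satisfy
\begin{equation}\label{third}
E\{f_l(\bx_1)\bx_1\bx_1^\T\}=n^{-3/2}(\be_l\bb_l^\T+\bb_l\be_l^\T),\qquad\|\bb_l\|\le C,
\end{equation}
where $\be_l$ is the $l$-th coordinate vector. Indeed, $\bb_l=\kappa_3\be_l/2$ in the first case and $\bb_l=\ba+\kappa_4(\be_l^\T\ba)\be_l/2$ in the second.

The diagonal terms in \eqref{sumf} sum to at most $Cnt/\eta$ by \eqref{frob}. For the cross term with indices $1$ and $2$, let $E'$ denote expectation given $\bx_3,\dots,\bx_n$. Put
\[
w(\bx)=1+\bx^\T\bGamma^\T\bR_{12}\bGamma\bx,\quad
\bH_0(\bx)=\bR_{12}\bGamma\bx\bx^\T\bGamma^\T\bR_{12}\bGamma,\quad\bH(\bx)=\bH_0(\bx)/w(\bx),
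\]
and $\bM_l=E'\{f_l(\bx_1)\bH(\bx_1)\}$. Then $\bR_1\bGamma=\bR_{12}\bGamma-\bH(\bx_2)$, and likewise with $1$ and $2$ exchanged. Since $\bff$ is centered, the conditional mean of the cross term is
\[
E'\big[\{\bH(\bx_2)\bff(\bx_1)\}^*\bH(\bx_1)\bff(\bx_2)\big]=\sum_{i,l}(\bM_l\be_i)^*\bM_i\be_l .
\]
Its modulus is at most $\sum_l\|\bM_l\|_F^2$. Write $\omega\bH=\bH_0-(w-\omega)\bH$. By \eqref{third},
\[
\sum_l\|E'(f_l\bH_0)\|_F^2\le Cn^{-3}\eta^{-2}\|\bR_{12}\bGamma\|_F^2 .
\]
The covariance bound on $\bff$ gives $\sum_l|E'(f_l\xi)|^2\le(C/n)E'|\xi|^2$ for any $\xi$. Since $\|\bH\|_F\le1/\eta$ by \eqref{res2},
\[
\sum_l\|E'\{f_l(w-\omega)\bH\}\|_F^2\le Cn^{-1}\eta^{-2}E'|w-\omega|^2 .
\]
By \eqref{frob} and \eqref{vbound}, all cross terms together contribute at most $Ct/(\eta^3|\omega|^2)=C\Delta nt/\eta$. This proves \eqref{sumf}.

\medskip
\noindent\textbf{The right overlap.}
By \eqref{res1}, $\sum_k\bR_k\by_k=\bR\bY(\omega\one+\boldsymbol\epsilon)$, where $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)^\T$. Also $\|\bR\bY\|^2=\max_j\lambda_j/|\lambda_j-z|^2\le C/\eta^2$. Using \eqref{sumf} and \eqref{vbound},
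\begin{equation}\label{right}
J':=\frac1nE\|\bR\bY\one\|^2\le\frac C{|\omega|^2}\Big(\frac t\eta+\frac v{\eta^2}\Big)\le\frac{Ct}{\eta|\omega|^2}.
\end{equation}

\noindent\textbf{The left overlap.}
Let $\bV=\bR\bGamma\ba$, $\bV_1=\bR_1\bGamma\ba$, $J=E\|\bV\|^2$ and $J_1=E\|\bV_1\|^2$. We must show $JJ'\le C\eta^{-2}\log^2n$. Both $J$ and $J'$ are at most $C/\eta^2$, so this is clear if $J\le1$. It is also clear if $\im\omega\le\eta$, since then $J'\le C\log^2n$ by \eqref{right} and \eqref{omega}. Assume from now on that $J>1$ and $\im\omega>\eta$.

Put $\alpha=\by_1^\T\bV_1$. Then
\[
\bV-\bV_1=-\beta_1\alpha\bR_1\by_1,\qquad\beta_1\alpha=\by_1^\T\bV,\qquad|\alpha|\le\|\bR_1\by_1\|,\qquad E|\alpha|^2\le J_1/n .
\]
The columns are exchangeable, so $nE|\by_1^\T\bV|^2=E\bV^*\bS\bV=E\bV^*(\bGamma\ba+z\bV)\le CJ$. By \eqref{res2},
\[
E\|\bV-\bV_1\|^2\le\eta^{-1}E(|\by_1^\T\bV|\,|\alpha|)\le C\sqrt{JJ_1}/(n\eta).
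\]
Hence $J_1/J\to1$ uniformly.

We test $\bV$ against $\bU=\sum_k\bR_k\bGamma(\bx_k\bx_k^\T-\bI/n)\ba$, for which $E\|\bU\|^2\le Ct/\eta$ by \eqref{sumf}. The first summand of $\bU$ is centered under $E^{(1)}$, so we may replace $\bV$ by $\bV-\bV_1$ in its contribution. This gives
\begin{equation}\label{UV}
E\bU^*\bV=-nE\{\beta_1\|\bR_1\by_1\|^2(\ba^\T\bx_1)\alpha\}+E\{\beta_1(\bV_1^*\bR_1\by_1)\alpha\}.
\end{equation}
In the first term, $\eta\beta_1\|\bR_1\by_1\|^2=(\im w_1)/w_1$, which differs from $(\im\omega)/\omega$ by at most $2|\epsilon_1|/|\omega|$. The number $nE\{(\ba^\T\bx_1)\alpha\}=E\ba^\T\bGamma^\T\bR_1\bGamma\ba$ has imaginary part $\eta J_1$. Further, $nE|\epsilon_1(\ba^\T\bx_1)\alpha|\le C\sqrt{vJ_1}$ by \eqref{quad}. The first term in \eqref{UV} therefore has modulus at least
\[
|\omega|^{-1}\big(J_1\im\omega-C\sqrt{vJ_1}/\eta\big).
\]
In the second term write $\beta_1=(1-\epsilon_1\beta_1)/\omega$. We have $|E^{(1)}\{(\bV_1^*\bR_1\by_1)\alpha\}|\le\|\bV_1\|^2/(n\eta)$, and $|\beta_1(\bV_1^*\bR_1\by_1)\alpha|\le\|\bV_1\|/\eta$ by \eqref{res2}. Its modulus is thus at most $|\omega|^{-1}\{J_1/(n\eta)+\sqrt{vJ_1}/\eta\}$. Since $|E\bU^*\bV|\le C\sqrt{Jt/\eta}$,
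\[
J_1\im\omega\le C|\omega|\sqrt{Jt/\eta}+C\sqrt{vJ_1}/\eta+J_1/(n\eta).
\]
Here $\im\omega\ge t/2$, $1/(n\eta)=o(t)$ and $\sqrt v/\eta\le C|\omega|\sqrt{\Delta t/\eta}$. We obtain $J\le C|\omega|^2/(t\eta)$. Together with \eqref{right} this gives $JJ'\le C/\eta^2$. \qed

\section{Proof of Theorem \ref{ThEdge}}

We represent each extreme eigenvalue as one of the top eigenvalues of a smooth function of $\bS$. A variational inequality then supplies the one-sided bound required by Lemma \ref{LemIBP}(b).

Let $\mu$ be the $r$-th largest eigenvalue below a gap $[s_1,s_2]$. Eigenvalues above a gap are handled by the reflection $x\mapsto-x$. Choose $C_0$ so that $(-C_0,C_0)$ contains the gap and, with probability tending to one, the spectrum. Fix $s\in(s_1,s_2)$. Take a smooth unimodal function $\psi$, constant outside a compact set, such that
\[
\psi(x)=x\ \text{ on }[-C_0-1,s],\qquad\psi\le-C_0-1\ \text{ on }[s_2,\infty),
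\]
and $|\psi'|\ge1$ wherever $-C_0-1\le\psi\le s$. With probability tending to one, $\mu$ equals the $r$-th largest eigenvalue $\nu$ of $\psi(\bS)$.

\medskip
\noindent\textbf{A one-sided expansion.}
Relabel the eigenpairs of $\bS$ as $(\lambda_{(l)},\bu_{(l)})$ so that $\psi(\lambda_{(l)})$ is nonincreasing in $l$. Put
\[
\Phi_r=\sum_{l\le r}\psi(\lambda_{(l)}),\qquad\bG^{[r]}=2\sum_{l\le r}\psi'(\lambda_{(l)})\bGamma^\T\bu_{(l)}\bu_{(l)}^\T\bY .
\]
Adding $t$ to the $(i,k)$ entry of $\bX$ changes $\bS$ into
\begin{equation}\label{St}
\bS_t=\bS+t(\bg_i\by_k^\T+\by_k\bg_i^\T)+t^2\bg_i\bg_i^\T .
\end{equation}
The scalar inequality $\psi(x)\ge\psi(\lambda)+\psi'(\lambda)(x-\lambda)-C(x-\lambda)^2$ and the spectral theorem show that, for an eigenpair $(\lambda,\bu)$ of $\bS$,
\[
\bu^\T\psi(\bS_t)\bu\ge\psi(\lambda)+\psi'(\lambda)\bu^\T(\bS_t-\bS)\bu-C\|(\bS_t-\bS)\bu\|^2 .
\]
By Ky Fan's maximum principle, the sum of the $r$ largest eigenvalues of $\psi(\bS_t)$ is at least $\sum_{l\le r}\bu_{(l)}^\T\psi(\bS_t)\bu_{(l)}$. Only $|t|\le2\rho/\sqrt n$ occurs in \eqref{defD}. Therefore
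\[
D_{ik}(\Phi_r)^-\le\frac Cn\sum_{l\le r}\big\{(\by_k^\T\bu_{(l)})^2+(1+\|\bX\|^2)(\bg_i^\T\bu_{(l)})^2\big\}.
\]
The sum over $i,k$ is at most $C(1+\|\bX\|^2)$, and $\|\bG^{[r]}\|_*\le C\|\bX\|$. Lemma \ref{LemIBP}(b) gives $\cN_\rho(\Phi_r,\bG^{[r]})\le C$. Since $\nu=\Phi_r-\Phi_{r-1}$,
\begin{equation}\label{Nnu}
\cN_\rho(\nu,\bG^\nu)\le C,\qquad\text{where}\quad\bG^\nu=2\psi'(\lambda_{(r)})\bGamma^\T\bu_{(r)}\bu_{(r)}^\T\bY .
\end{equation}

\noindent\textbf{Verification of \eqref{crit}.}
Construct $\psi_j$ and $\nu_j$ in this way for each $\mu_j$. As $\boldsymbol\xi_n$ is tight, it suffices to apply Theorem \ref{ThCrit} to
\[
F=f\big(M_1(\nu_1-\theta_1),\dots,M_K(\nu_K-\theta_K)\big),\qquad\bG=\sum_jM_j(\partial_jf)\,\bG^{\nu_j},
\]
where $f$ is smooth with compact support. Let $M=\max_jM_j$. Taylor's formula gives
\[
|D_{ik}(F)|\le CM\sum_j|D_{ik}(\nu_j)|+CM^2n^{-1}\sum_j(G^{\nu_j}_{ik})^2 .
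\]
By \eqref{Nnu}, $\cN_\rho(F,\bG)\le C(M+M^2/n)=o(n/\log^3n)$.

For the second condition, consider the $j$-th summand of $\bG$. If $M_j\le\sqrt n/\log n$, it contributes at most $CM_j\sqrt n\,E\|\bX\|=o(n)$ to $E|\ba^\T\bG\one|$. Otherwise, tightness forces $-C_0-o(1)\le\theta_j\le s_1+o(1)$, and $\partial_jf$ vanishes unless $|\nu_j-\theta_j|\le C\log n/\sqrt n$. By the choice of $\psi_j$, the eigenvalue of $\bS$ that appears in $\bG^{\nu_j}$ then lies in one of two bounded deterministic intervals of length $O(\log n/\sqrt n)$. Applying \eqref{over2} with $\eta=n^{-1/2}\log^2n$, the contribution is at most $CM_j\log^3n=o(n)$. \qed

\section{Proof of Theorem \ref{ThAll}}

Assumption 5 is in force in this section. We write $\xi\prec\zeta$ if $|\xi|\le n^\epsilon\zeta$ with high probability for every $\epsilon>0$, uniformly in all parameters. By Fact 1 and Markov's inequality, for $\bB$ and $\bb$ independent of $\bx_k$,
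\begin{equation}\label{ld}
\bx_k^\T\bB\bx_k-n^{-1}\tr\bB\prec\|\bB\|_F/n,\qquad\bb^\T\bx_k\prec\|\bb\|/\sqrt n .
\end{equation}
Also $\|\bX\|\le2+\sqrt c$ with high probability \citep{BEKYY}. We first strengthen two estimates of Section 4.

\begin{Lemma}\label{LemLoc}
Fix $\delta'\in(0,1)$ and let $\eta=n^{-1+\delta'}$. With high probability, for all $z=x+\ii\eta$ with $x\in\mathbb R$,
\[
\max_k|\beta_k|\le C\log n,\qquad\frac1n\sum_j\frac{\lambda_j}{|\lambda_j-z|}\le C\log n .
\]
\end{Lemma}

\begin{proof}
Work on $\{\|\bX\|\le2+\sqrt c\}$. By \eqref{res1} both bounds are trivial unless $x$ lies in a fixed bounded interval. Put $\hat\omega=1+\tau$. From \eqref{res2}, \eqref{res3} and \eqref{ld}, $w_k-\hat\omega\prec\{|\hat\omega|/(n\eta)\}^{1/2}+1/(n\eta)$. Both $w_k$ and $\hat\omega$ are $Cn^2$-Lipschitz in $x$. A union bound over a grid shows that, with high probability,
\begin{equation}\label{wk}
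|w_k-\hat\omega|\le|\hat\omega|/2+n^{-\delta'/2}\qquad\text{for all $k$ and all such $x$}.
\end{equation}
If $|\hat\omega|\ge1$, then all $|\beta_k|\le4$. If $|\hat\omega|<1$, then $\im\tau<1$. In either case \eqref{dens} gives $\varrho\le C$. Thus $n^{-1}\sum_j\lambda_j\delta_{\lambda_j}$ gives mass at most $C\eta$ to every interval of length $\eta$, and the second bound follows by summation. By \eqref{dens}, some $k$ then has $|w_k|\ge1/(C\log n)$. Using \eqref{wk} twice, the same bound, with a larger $C$, holds for $|\hat\omega|$ and then for every $|w_k|$.
\end{proof}

\begin{Lemma}\label{LemUnif}
For every $\epsilon>0$, $\ \sup_{\|\ba\|=1}E\max_j|\ba^\T\bGamma^\T\bu_j|\,|\bu_j^\T\bY\one|=O(n^\epsilon)$.
\end{Lemma}

\begin{proof}
We may assume $\epsilon<1$. Let $\eta=n^{-1/2+\epsilon/2}$ and let $x$ be bounded. Let $\bV$ be $\bR\bGamma\ba$ or $n^{-1/2}\bR\bY\one$, and let $\bV_k$ be its value when $\bx_k$ is set to zero. By \eqref{res1},
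\[
\bV=\bV_k+\beta_k(\iota-\by_k^\T\bV_k)\bR_k\by_k,
\]
with $\iota=0$ or $\iota=n^{-1/2}$, respectively. Put $N_k=1+\|\bV_k\|^2$. Then \eqref{ld}, \eqref{res2} and Lemma \ref{LemLoc} give
\[
\iota-\by_k^\T\bV_k\prec\sqrt{N_k/n},\qquad\beta_k\bV_k^*\bR_k\by_k\prec\eta^{-1}\sqrt{N_k/n},\qquad|\beta_k|^2\|\bR_k\by_k\|^2\prec\eta^{-1}.
\]
Hence $\|\bV\|^2-\|\bV_k\|^2\prec N_k/(n\eta)$. So $\Lambda=\log(1+\|\bV\|^2)$ satisfies $\Lambda-\log N_k\prec1/(n\eta)$. Both logarithms lie in $[0,C\log n]$, so the same estimate holds in every $L^l$. Burkholder's inequality for the martingale over the columns gives
\[
\|\Lambda-E\Lambda\|_{L^l}\le C_l\sqrt n\,n^{\epsilon/4}/(n\eta)=C_ln^{-\epsilon/4}.
\]
By Markov's and Jensen's inequalities, $1+\|\bV\|^2\le3(1+E\|\bV\|^2)$ with high probability. For both choices of $\bV$ we have $E\|\bV\|^2\le C/\eta^2$, so \eqref{over1} yields
\[
2\eta^2\|\bR\bGamma\ba\|\,\|\bR\bY\one\|\le C\sqrt n\,\eta\log n=Cn^{\epsilon/2}\log n
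\]
with high probability. The left side bounds the product of overlaps for all $j$ with $|\lambda_j-x|\le\eta$. Take a union bound over a grid of mesh $\eta$. On the exceptional event use the bound $\sqrt n\|\bX\|$ and the Cauchy--Schwarz inequality.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThAll}.}
Let $f=f_0\circ\Psi_n$, where $f_0$ is Lipschitz and $|f_0|\le1$. We smooth first the eigenvalues and then $f$, on the respective scales
\[
\eta=n^{-1+\delta/2},\qquad\sigma=n^{-1+3\delta/4}.
\]
Let $\Omega$ be the event that $\|\bX\|\le2+\sqrt c$ and the bounds of Lemma \ref{LemLoc} hold for this $\eta$.

\medskip
\noindent\textbf{A smooth counting function.}
Let $h_s(z)=\{1+e^{-(z-s)/\eta}\}^{-1}$ and $N(s)=\tr h_s(\bS)$ for $s\ge\varepsilon$. The function $h_s$ is analytic near the strip $|\im z|\le\eta$, and there $|h_s'(z)|\le C\eta^{-1}e^{-|\re z-s|/\eta}$. For $\bS_t$ as in \eqref{St} and $z=x+\ii\eta$, Cauchy's formula gives
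\begin{equation}\label{cauchy}
\partial_t\tr h_s(\bS_t)=\frac1\pi\im\int_{\mathbb R}h_s'(z)\tr\{(\bS_t-z\bI)^{-1}\partial_t\bS_t\}\,dx .
\end{equation}
The trace on the right is the logarithmic derivative in $t$ of
\begin{equation}\label{det}
\frac{\det(\bS_t-z\bI)}{\det(\bS-z\bI)}=(1+t\bg_i^\T\bR\by_k)^2+t^2\beta_k\bg_i^\T\bR\bg_i ,
\end{equation}
where we used the rank two determinant formula and \eqref{res1}. Put
\[
b_{ik}(z)=|\bg_i^\T\bR\by_k|^2+|\beta_k|\,|\bg_i^\T\bR\bg_i| .
\]
We have $\sum_i|\bg_i^\T\bR\by_k|^2\le\|\bR\by_k\|^2\le|\beta_k|/\eta$. On $\Omega$ and for $x\ge\varepsilon/2$, we also have $\sum_i|\bg_i^\T\bR\bg_i|\le\sum_j|\lambda_j-z|^{-1}\le Cn\log n$, since eigenvalues below $\varepsilon/4$ contribute $O(n)$. Hence, for such $x$,
\begin{equation}\label{bik}
\max_{i,k}b_{ik}\le C\eta^{-1}\log n,\qquad\sum_{i,k}b_{ik}\le Cn^2\log^2n .
\end{equation}
For $|t|\le2\rho/\sqrt n$ this gives $t^2b_{ik}=o(1)$, and the logarithmic derivative of \eqref{det} equals $2\bg_i^\T\bR\by_k+O(|t|b_{ik})$. For $x<\varepsilon/2$ the trace in \eqref{cauchy} is $O(1/\eta)$, so that part of the integral is $O(\eta^{-1}e^{-\varepsilon/(2\eta)})$. Define
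\[
\bar b_{ik}(s)=1+\frac1\eta\int_{\varepsilon/2}^\infty e^{-|x-s|/\eta}\,b_{ik}(x+\ii\eta)\,dx,
\]
which also satisfies \eqref{bik}. Let $\Delta_{ik}N(s)=\tr h_s(\bS_t)-\tr h_s(\bS)$, and let $\partial_{ik}N(s)=2\bg_i^\T h_s'(\bS)\by_k$ be its derivative at $t=0$. Integrating \eqref{cauchy} in $t$, we obtain on $\Omega$, for all $s\ge\varepsilon$ and $|t|\le2\rho/\sqrt n$,
\begin{equation}\label{dN}
|\Delta_{ik}N(s)-t\,\partial_{ik}N(s)|+|\Delta_{ik}N(s)|^2\le C\bar b_{ik}(s)/n=o(1).
\end{equation}

\noindent\textbf{Regularized eigenvalues.}
The next construction follows \citet{LLM}. Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $(-\infty,1/3]$ and $\phi=1$ on $[2/3,\infty)$. Put
\[
\tilde\lambda_j=\varepsilon+\int_\varepsilon^\infty\phi\{N(s)-j+1\}\,ds .
\]
The argument of $\phi$ is at least $9/10$ for $s\le\lambda_j-2\eta\log n$, and at most $1/10$ for $s\ge\lambda_j+2\eta\log n$. Thus, for every $\bX$,
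\begin{equation}\label{regerr}
|\tilde\lambda_j-\lambda_j\vee\varepsilon|\le2\eta\log n .
\end{equation}
The gradient of $\tilde\lambda_j$ is
\[
\bG^{(j)}=2\sum_l\pi_{jl}\bGamma^\T\bu_l\bu_l^\T\bY,\qquad\pi_{jl}=\int_\varepsilon^\infty\phi'\{N(s)-j+1\}h_s'(\lambda_l)\,ds\ge0 .
\]
Since $\sum_lh_s'(\lambda_l)=-N'(s)$, we have $\sum_l\pi_{jl}\le1$.

Let $\Delta_{ik}\tilde\lambda_j$ be the change of $\tilde\lambda_j$ under the resampling in \eqref{defD}, taken to be zero unless $|q_{ik}|,|q'_{ik}|\le\rho$. On $\Omega$, \eqref{dN} shows that the integrand defining $\tilde\lambda_j$ changes only for $|s-\lambda_j|\le2\eta\log n$. Taylor's formula for $\phi$, together with \eqref{dN} and \eqref{bik}, gives on $\Omega$, for every $j$,
\begin{equation}\label{reg}
\begin{gathered}
\max_{i,k}|\Delta_{ik}\tilde\lambda_j|\le4\eta\log n,\qquad\sum_{i,k}|\Delta_{ik}\tilde\lambda_j|^2\le Cn\eta^2\log^4n,\\
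\sum_{i,k}|D_{ik}(\tilde\lambda_j)|\le Cn\eta\log^3n .
\end{gathered}
\end{equation}

\noindent\textbf{Regularization of $f$.}
To avoid losing a factor $p$ when summing \eqref{reg} over $j$, we use an infimal convolution with a steep cost. Let $\mathfrak c(y)=n^{-2}\cosh(y/\sigma)$ and
\[
F=\min_{\bv\in\mathbb R^p}\Big\{f(\bv)+\sum_j\mathfrak c(\tilde\lambda_j-v_j)\Big\}.
\]
Choose a minimizer $\bv$ measurably and put $e_j=\tilde\lambda_j-v_j$. Comparison with $\bv=(\tilde\lambda_j)_j$ gives $\sum_j\mathfrak c(e_j)\le3$. Therefore
\[
\max_j|e_j|\le C\sigma\log n,\qquad\sum_j|\mathfrak c'(e_j)|\le3/\sigma .
\]
By \eqref{lip} and \eqref{regerr},
\begin{equation}\label{Ferr}
|F-f(\lambda_1\vee\varepsilon,\dots,\lambda_p\vee\varepsilon)|\le Cn^{1-\delta}\sigma\log n+pn^{-2}\to0 .
\end{equation}
Take $\bG=\sum_j\mathfrak c'(e_j)\bG^{(j)}$. Then $\|\bG\|_*\le6\|\bX\|/\sigma$, and Lemma \ref{LemUnif} gives
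\[
\sup_{\|\ba\|=1}E|\ba^\T\bG\one|\le Cn^{\delta/4}/\sigma=o(n).
\]

To bound $F(\bX^{ik})$ from above, use the same $\bv$. For $|y|\le\sigma$ we have $\mathfrak c(e+y)\le\mathfrak c(e)+\mathfrak c'(e)y+2\sigma^{-2}\mathfrak c(e)y^2$. Since $4\eta\log n\le\sigma$, on $\Omega$ this gives
\[
D_{ik}(F)\le\sum_j\mathfrak c'(e_j)D_{ik}(\tilde\lambda_j)+\frac2{\sigma^2}\sum_j\mathfrak c(e_j)|\Delta_{ik}\tilde\lambda_j|^2 .
\]
The weights do not depend on $(i,k)$. Hence \eqref{reg} yields, on $\Omega$,
\[
\sum_{i,k}D_{ik}(F)^+\le Cn\Big(\frac\eta\sigma\log^3n+\frac{\eta^2}{\sigma^2}\log^4n\Big)\le Cn^{1-\delta/4}\log^3n .
\]
The complement of $\Omega$ contributes $o(1)$ to the expectation, because $\Omega$ has high probability and $|D_{ik}(F)|\le C(1+\|\bX\|/\sigma)$. By Lemma \ref{LemIBP}(b), $\cN_\rho(F,\bG)\le Cn^{1-\delta/4}\log^3n$. Both conditions in \eqref{crit} hold, and the result follows from Theorem \ref{ThCrit} and \eqref{Ferr}. \qed

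\section{Appendix}

Here we prove Lemma \ref{LemApprox}, under Assumptions 1--3. The martingale decomposition is that of \citet{BS04}, and the passage to $C^3$ functions follows \citet{NY}. Let $E_k$ denote conditional expectation given $\bx_1,\dots,\bx_k$. A prime denotes a derivative in $z$.

\subsection{Reduction to quadratic forms}

The Helffer--Sj\"ostrand formula gives $\varphi(\lambda)=\re\int(\lambda-z)^{-1}\mathfrak m(dz)$. Here $\mathfrak m$ is a complex measure on a bounded subset of $\{0<\im z\le1\}$, with density bounded by $C\eta^2$.

By \eqref{res1} and \eqref{res2}, $\tr\bR-\tr\bR_k=-w_k'/w_k$ and $|w_k'/w_k|\le1/\eta$. With $\omega_k=1+\tau_k$,
\[
\frac{w_k'}{w_k}-\frac{\omega_k'}{\omega_k}=\frac1{\omega_k}\Big\{w_k'-\omega_k'-(w_k-\omega_k)\frac{w_k'}{w_k}\Big\}.
\]
By \eqref{quad} and \eqref{res3}, the second moment of this under $E^{(k)}$ is at most $C\im\tau_k/(n\eta^3|\omega_k|^2)$. Since $\im\tau_k\le|\omega_k|$ and $|\omega_k|\ge\eta/|z|$, the Efron--Stein inequality gives $\Var\tr\bR\le C/\eta^4$. By Minkowski's inequality, $\Var\tr\varphi(\bS)\le C$, and the part of the integral over $\eta\le\eta_0$ has standard deviation at most $C\eta_0$. Fix $\eta_0$ so that this is at most $\sqrt\epsilon/2$. Constants may now depend on $\eta_0$.

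For $\eta>\eta_0$ let $\omega=Ew_k$ and $\ell_k=(w_k/\omega)'$. Then $E\ell_k=0$ and $w_k'/w_k=\omega'/\omega+\omega\beta_k\ell_k$. Therefore
\[
E\Big|\tr\bR-E\tr\bR+\sum_k(E_k-E_{k-1})\ell_k\Big|^2\le nE\big(|\ell_1|^2|1-\omega\beta_1|^2\big).
\]
The factor $1-\omega\beta_1=\beta_1(w_1-\omega)$ is bounded and tends to zero in probability. We check that $n|\ell_1|^2$ is uniformly integrable. The centered variable $E^{(1)}\ell_1$ changes by $O(1/n)$ when one column is changed, so its fourth moment is $O(n^{-2})$. The difference $\ell_1-E^{(1)}\ell_1$ is a centered quadratic form in $\bx_1$ whose matrix is bounded and independent of $\bx_1$. Replace each $q_{i1}$ in it by $g_1(q_{i1})$ and recenter. The new form has fourth moment at most $C_\rho n^{-2}$. Since $g_1(q)\to q$ in $L^4$, the error has second moment at most $o_\rho(1)/n$, where $o_\rho(1)\to0$ as $\rho\to\infty$, uniformly in $n$. This proves uniform integrability.

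The right side of the last display thus tends to zero for each $z$, and it is bounded uniformly in $z$. By dominated convergence,
\begin{equation}\label{mart}
\limsup_n\Big\|\tr\varphi(\bS)-E\tr\varphi(\bS)-\sum_k\big(\bx_k^\T\bB_k\bx_k-n^{-1}\tr\bB_k\big)\Big\|_{L^2}\le\frac{\sqrt\epsilon}2,
\end{equation}
where
\[
\bB_k=-\re\int_{\eta>\eta_0}E_{k-1}\big\{\bGamma^\T(\bR_k/\omega)'\bGamma\big\}\,\mathfrak m(dz).
\]
The matrix $\bB_k$ is real and symmetric, depends only on $\bx_1,\dots,\bx_{k-1}$, and satisfies $\|\bB_k\|\le C$ with $C$ independent of $\rho$.

\subsection{Truncation and the conditional variance}

By Cauchy's formula, $\bB_k$ is the real part of an integral of $E_{k-1}\bGamma^\T\bR_k(z)\bGamma$ over bounded $z$ with $\im z\ge\eta_0/2$, against a deterministic measure of bounded total variation. For such $z$, \eqref{quad}--\eqref{res2} give $E|\bg_i^\T(\bR_k-\bR_{kl})\bg_i|^2\le Cn^{-2}$. The Efron--Stein inequality shows that $\Var(\bB_k)_{ii}\le C/n$.

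Put $a_i=E(\bB_k)_{ii}$, which does not depend on $k$, and let $\bA_k$ be the off-diagonal part of $\bB_k$. Replacing $(\bB_k)_{ii}$ by $a_i$ changes the martingale in \eqref{mart} by $O(n^{-1/2})$ in $L^2$. It becomes
\[
\frac1n\sum_k\Big\{\sum_{i,l}(\bA_k)_{il}q_{ik}q_{lk}+\sum_ia_i(q_{ik}^2-1-\kappa_3q_{ik})+\kappa_3\sum_ia_iq_{ik}\Big\}.
\]
Compare each of the three sums with its counterpart in $W+T$. In each difference, the terms with distinct indices $(k,\{i,l\})$ or $(k,i)$ are orthogonal. Since $\sum_k\|\bA_k\|_F^2+n\sum_ia_i^2\le Cn^2$, \eqref{glim} shows that the total difference is $o_\rho(1)$ in $L^2$. This proves the approximation in Lemma \ref{LemApprox}.

The functions $g_1$ and $g_2$ are bounded, so $|Q_k|\le C$, and $EQ_k^4\le Cn^{-2}$ by Fact 1. Moreover,
\[
E_{k-1}Q_k^2=n^{-2}\Big[2\{Eg_1(q)^2\}^2\tr\bA_k^2+Eg_2(q)^2\sum_ia_i^2\Big].
\]
By \eqref{res2}, changing one column changes $\bB_k$ by $O(1)$ in nuclear norm. Taking the diagonal does not increase this norm, so the same holds for $\bA_k$. Hence $\tr\bA_k^2$ changes by $O(1)$, and $\Var\tr\bA_k^2\le Cn$. It follows that $\sum_kE_{k-1}Q_k^2-EW^2=O(n^{-1/2})$ in $L^2$. Finally, $\sum_k(Q_k^2-E_{k-1}Q_k^2)$ has variance at most $\sum_kEQ_k^4\le C/n$. This completes the proof of Lemma \ref{LemApprox}. \qed

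\end{document}
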